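# Consistency of Shape-restricted Polynomial Calibration by Rounding Scores toward Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shape-restricted polynomial regression calibrates a classifier by fitting a non-decreasing polynomial to its scores. Wang, Li and Dang proved that this estimator is weakly and strongly consistent, using a monotone Jackson-type theorem, packing numbers and the Vapnik-Chervonenkis dimension. This paper gives a short elementary proof. Each score is rounded to a finite grid, upward if its label is 1 and downward if its label is 0. Rounding never increases the loss of a calibrating function, and it changes the expected loss very little. Consistency then follows from the law of large numbers for finitely many averages. The proof needs no upper bound on the growth of the degree and no continuity of the true calibrating function. It also gives the limiting error when that function is not monotone.**

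***Index Terms*—Probability calibration, monotone polynomials, universal consistency, Bernstein polynomials, law of large numbers**

## I. Introduction

A binary classifier gives each sample a score $S$ in an interval $I=[\underline s,\overline s]$, where $-\infty<\underline s<\overline s<\infty$. The sample also has a label $Y\in\{0,1\}$. Calibration is the task of estimating

$$f(s):=\mathbb P\{Y=1\mid S=s\}\tag{1}$$

from independent copies $z_n=(s_n,y_n)$, $n=1,\dots,N$, of $Z=(S,Y)$.

Wang, Li and Dang [1] estimate $f$ by least squares over the non-decreasing polynomials from $I$ to $[0,1]$ whose degree is at most $k_N$ and whose coefficients have $\ell_1$-norm at most $\lambda_N$. Their main result [1, Theorem 4] is that, if

$$\lambda_N\uparrow\infty,\qquad k_N\uparrow\infty,\qquad k_N/N\to0,\tag{2}$$

then the squared $L_2$ error tends to zero, both in expectation and with probability 1.

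That theorem is worded for all distributions of $(S,Y)$, but its proof takes $f$ to be continuous and non-decreasing [1, Eqs. (50)–(52)]. Monotonicity cannot be omitted, as Section V-A shows. This paper finds the limit of the error for every distribution: it is the squared distance from $f$ to the non-decreasing functions. This contains the result established in [1], and it gives consistency for every distribution for which consistency is true.

The proof has three features.

1. **Few tools.** It uses only Chebyshev's inequality, the strong law of large numbers for bounded variables, and bounded convergence. No uniform law of large numbers or approximation theorem is quoted.
2. **One lemma.** The same rounding rules out overfitting and handles discontinuous $f$.
3. **Fewer hypotheses.** The condition $k_N/N\to0$ is never used.

Section II discusses earlier proofs. Section III defines the estimator and constructs the rounding. Section IV proves flexibility and consistency. Section V gives examples on the scope of the result, and Section VI concludes.

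Throughout, $\mu$ is the distribution of $S$, $\|\cdot\|$ is the norm of $L_2(\mu)$, $\|\cdot\|_\infty$ is the sup-norm on $I$, and $\mathbb I\{\cdot\}$ is an indicator. We write $\mathcal M$ for the set of all non-decreasing functions $I\to[0,1]$, $\mathcal F$ for its continuous members, and $\mathcal P$ for its polynomial members.

## II. Related work

### A. Polynomial estimators

The proof in [1] bounds an approximation error and an estimation error. For the first, it quotes a Jackson-type theorem on monotone approximation and rescales the resulting polynomial into $[0,1]$. For the second, it quotes from [2] a uniform deviation inequality, a comparison of covering and packing numbers, a packing bound in terms of the Vapnik-Chervonenkis (VC) dimension, and a bound on that dimension. The Borel-Cantelli lemma and a tail integral then give the two modes of convergence. The condition $k_N/N\to0$ comes from the dimension bound.

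Wang and Ghosh [3] use shape-restricted Bernstein polynomials for regression. Wang and Liu [4] use them to calibrate several scores jointly, and obtain consistency for continuous calibrating functions. Curmei and Hall [5] prove almost sure uniform consistency of multivariate shape-constrained polynomial regression on interior compact sets, under assumptions on the derivatives of the target and the support of the design.

### B. General monotone estimators

It is well known that monotonicity alone limits overfitting. Guyader et al. [6] use concentration inequalities to show that, for a non-atomic design, isotonic regression converges to the monotone projection of the regression function. The limit in Theorem 3 below is the analogue of theirs. Gavrilopoulos and Ziegel [7] study the consistency of isotonic recalibration.

Bounded monotone functions also satisfy a uniform law of large numbers. This follows from their bracketing numbers [8, Theorems 2.4.1 and 2.7.5]. It also follows by integrating the classical Glivenko-Cantelli theorem [9, Theorem 19.1] over level sets. Either route could replace the VC argument of [1], and would likewise remove the condition $k_N/N\to0$.

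### C. Comments

The level-set route is the shortest alternative known to us, but it leaves the uniformity inside a quoted theorem. Written out, it passes from a finite grid to all half-lines, and then from half-lines to losses by an integral representation. Rounding passes from the grid to the losses in one step. Table I compares the arguments.

**TABLE I. Control of the estimation error**

| Argument | Intermediate objects | Uniform result quoted | Needs $k_N/N\to0$ |
|---|---|---|---|
| VC theory [1] | Covers, packings, subgraphs | Deviation and packing bounds | Yes |
| Bracketing [8] | Brackets of monotone functions | Entropy bound, bracketing theorem | No |
| Level sets | Half-lines, integral representation | Glivenko-Cantelli theorem | No |
| Rounding (this paper) | One finite-valued variable | None | No |

The ingredients used here are classical. The quantile grid comes from the usual proof of the Glivenko-Cantelli theorem. The telescoping sum is the one that shows monotone functions to be Riemann integrable. That approximation of losses from below suffices for minimization problems is a standard idea; see Pollard [10, Section II.2]. The polynomial approximation is Bernstein's [11], and it is known to preserve monotonicity [12]. The contribution of this paper is to combine these, through rounding toward the label, into a short and complete proof.

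## III. Methodology

For a measurable $g:I\to[0,1]$, define the loss, risk and empirical risk by

$$L_g(s,y):=(g(s)-y)^2,\qquad R(g):=\mathbb E L_g(Z),\qquad R_N(g):=\frac1N\sum_{n=1}^N L_g(z_n).$$

The loss lies in $[0,1]$ and is 2-Lipschitz as a function of $g(s)$. When $g$ depends on the data, the expectation in $R(g)$ is over $Z$ alone. Since $\mathbb E[Y-f(S)\mid S]=0$,

$$R(g)=R(f)+\|g-f\|^2.\tag{3}$$

The estimator $\hat f_N$ of [1] minimizes $R_N$ over

$$\mathcal F_N:=\Big\{p\in\mathcal P:\ p(s)=\sum_{\ell=0}^{k_N}a_\ell s^\ell,\ \ \sum_{\ell=0}^{k_N}|a_\ell|\le\lambda_N\Big\}.\tag{4}$$

The feasible coefficients form a nonempty compact set, so a minimizer exists. Any measurable choice of minimizer is allowed.

The following lemma is a tool of the analysis only. The estimator is still computed from the original scores.

**Lemma 1.** *For every distribution of $Z$ and every integer $m\ge1$, there are a finite set $T\subset I$ containing both endpoints and a measurable map $\rho:I\times\{0,1\}\to T\times\{0,1\}$ such that, for all $g\in\mathcal M$,*

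$$L_g(\rho(z))\le L_g(z)\quad\text{for every }z,\tag{5}$$

$$R(g)\le\mathbb E L_g(\rho(Z))+2/m.\tag{6}$$

*Proof of Lemma 1.* Let $T$ consist of $t_0:=\underline s$, $t_m:=\overline s$ and the quantiles

$$t_j:=\min\{s\in I:\mathbb P\{S\le s\}\ge j/m\},\qquad 0<j<m.$$

These points need not be distinct. Since $\mathbb P\{S<t_j\}\le j/m\le\mathbb P\{S\le t_j\}$ for $0\le j\le m$, each open gap $(t_{j-1},t_j)$ has probability at most $1/m$.

Let $s^-$ and $s^+$ be $s$ rounded down and up to $T$, so that $s^-=s^+=s$ for $s\in T$. Round each score toward its label:

$$\rho(s,0):=(s^-,0),\qquad\rho(s,1):=(s^+,1).$$

We have $0\le g(s^-)\le g(s)\le g(s^+)\le1$. Thus rounding moves the prediction toward the label, which proves (5). It moves the prediction by at most $g(t_j)-g(t_{j-1})$ in the $j$-th gap, and not at all on $T$. Hence

$$R(g)-\mathbb E L_g(\rho(Z))\le\sum_{j=1}^m\frac2m\,[g(t_j)-g(t_{j-1})]\le\frac2m.\qquad\square$$

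## IV. Theoretical analysis

Put $R^*:=\inf_{g\in\mathcal M}R(g)$. Subsection A finds a fixed polynomial whose risk is close to $R^*$. Subsection B compares the estimator with that polynomial.

### A. Universal flexibility

**Theorem 2.** *Every member of $\mathcal F$ is a uniform limit of members of $\mathcal P$. Moreover, $\inf_{p\in\mathcal P}R(p)=R^*$ for every distribution of $Z$.*

*Proof of Theorem 2.* An increasing affine change of variable reduces to $I=[0,1]$. Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$, and put $A_k(s):=\frac1k\sum_{i=1}^k\mathbb I\{U_i\le s\}$. For $h\in\mathcal F$, consider the Bernstein polynomial

$$p_k(s):=\mathbb E\,h(A_k(s))=\sum_{i=0}^k h(i/k)\binom ki s^i(1-s)^{k-i}.$$

The function $s\mapsto h(A_k(s))$ is non-decreasing with values in $[0,1]$, so $p_k\in\mathcal P$. Given $\epsilon>0$, choose $\delta>0$ such that $|h(u)-h(s)|\le\epsilon$ whenever $|u-s|\le\delta$. As $A_k(s)$ has mean $s$ and variance at most $1/(4k)$, Chebyshev's inequality gives

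$$\|p_k-h\|_\infty\le\epsilon+\frac1{4k\delta^2}.$$

Thus $p_k\to h$ uniformly, and so $R(p_k)\to R(h)$.

Now take $g\in\mathcal M$ and $m\ge1$. Let $h\in\mathcal F$ be the piecewise linear interpolant of $g$ on the set $T$ of Lemma 1. Then $L_h\circ\rho=L_g\circ\rho$, so (6) and (5) give

$$\inf_{p\in\mathcal P}R(p)\le R(h)\le\mathbb E L_g(\rho(Z))+2/m\le R(g)+2/m.$$

Since $g$ and $m$ are arbitrary and $\mathcal P\subset\mathcal M$, the second claim follows. $\square$

If $k_N,\lambda_N\to\infty$, each fixed $p\in\mathcal P$ belongs to $\mathcal F_N$ for all large $N$. So the first claim also recovers the two density results [1, Theorems 2 and 3].

### B. Universal consistency

**Theorem 3.** *Suppose that $k_N\to\infty$ and $\lambda_N\to\infty$. Let $(S,Y)$ have any distribution on $I\times\{0,1\}$, and put $d:=\inf_{g\in\mathcal M}\|g-f\|$. Then*

*(a) $\mathbb E\|\hat f_N-f\|^2\to d^2$;*

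*(b) $\|\hat f_N-f\|^2\to d^2$ with probability 1.*

*In particular, if $f$ is non-decreasing, then $d=0$ and $\hat f_N$ is weakly and strongly consistent.*

*Proof of Theorem 3.* Fix $m$, and take $T$ and $\rho$ from Lemma 1. For $z\in T\times\{0,1\}$, let $\pi(z):=\mathbb P\{\rho(Z)=z\}$, and let $\pi_N(z)$ be the relative frequency of $z$ among $\rho(z_1),\dots,\rho(z_N)$. There are finitely many such $z$, so the strong law gives

$$\Delta_N:=\sum_z|\pi_N(z)-\pi(z)|\to0\quad\text{with probability 1}.$$

Using in turn (6), the bound $0\le L_g\le1$, and (5), we have for every sample and every $g\in\mathcal M$

$$R(g)-\frac2m\le\sum_z\pi(z)L_g(z)\le\sum_z\pi_N(z)L_g(z)+\Delta_N\le R_N(g)+\Delta_N.\tag{7}$$

By Theorem 2, fix $p\in\mathcal P$ with $R(p)\le R^*+1/m$. For all large $N$ we have $p\in\mathcal F_N$, and hence $R_N(\hat f_N)\le R_N(p)$. Taking $g=\hat f_N$ in (7) then gives

$$R^*\le R(\hat f_N)\le R_N(p)+\Delta_N+2/m.$$

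By the strong law, the right side tends to $R(p)+2/m\le R^*+3/m$ with probability 1. Intersecting these events over $m=1,2,\dots$ shows that $R(\hat f_N)\to R^*$ with probability 1. By (3), this is (b). Since $\|\hat f_N-f\|^2\le1$, bounded convergence gives (a). $\square$

## V. Examples

### A. Example 1: a decreasing target

Let $S$ equal $\underline s$ or $\overline s$ with probability $1/2$ each, and let $Y=\mathbb I\{S=\underline s\}$. For $g\in\mathcal M$, put $a=g(\underline s)$ and $b=g(\overline s)$. Since $0\le a\le b$,

$$\|g-f\|^2=\frac{(1-a)^2+b^2}2\ge\frac{(1-a)^2+a^2}2\ge\frac14.$$

So no estimator with values in $\mathcal M$ is consistent for literally all distributions.

In general, $d=0$ holds exactly when $f$ agrees $\mu$-almost everywhere with a member of $\mathcal M$. Indeed, if $d=0$, then some sequence $g_j\in\mathcal M$ converges to $f$ almost everywhere, and $\limsup_j g_j\in\mathcal M$. The converse is immediate. By Theorem 3, this condition is necessary and sufficient for consistency.

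### B. Example 2: endpoints taken from the data

For applications, [1] suggests imposing the shape constraints only between the smallest and largest training scores, and clipping test scores to that range. The clipped estimator lies in $\mathcal M$. Every member of (4) remains feasible, so $R_N(\hat f_N)\le R_N(p)$ for all $p\in\mathcal F_N$. These are the only properties of the estimator used above. Theorem 3 therefore holds for this version too.

## VI. Conclusions and future work

Rounding scores toward their labels reduces the consistency of shape-restricted polynomial calibration to the convergence of finitely many frequencies and of the empirical risk of one polynomial. The degree and the coefficient bound may tend to infinity at any speed, the scores may have atoms, and the calibrating function may have jumps.

The telescoping sum in Lemma 1 relies on the total order of the scores. A natural next question is which joint distributions of several scores, as in [4], admit a similar rounding.
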